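\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\DeclareMathOperator{\dist}{dist}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\LARGE \bf
A Convex Lyapunov Function for\\ Interleaved Projected Gradient Descent
}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}

We give a simpler proof of the theorem of Cao and Borrelli on imitation learning with interleaved safety steps and refreshed projection targets. The theorem guarantees asymptotic feasibility on the training states and bounds the distance to the constrained optimum when the relative errors of the imitation and safety steps satisfy $\kappa+\kappa_S<1$. We measure the distance to the whole segment that joins the demonstrations to the optimum. Combining this distance with the constraint violation gives a convex Lyapunov function, and one convexity inequality then covers both kinds of step. No estimate of the drift of the targets or of the projection error of a safety block is needed. The argument also shows that, under the same error condition, the theorem's boundedness hypothesis holds automatically. A small change to the function relaxes the condition to $\kappa^2+\kappa_S^2<1$, and a planar example shows that this threshold is exact.

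\end{abstract}

\section{Introduction}

A safety filter replaces an unsafe action by a nearby safe one. Cao and Borrelli~\cite{cao} use such a filter to train a policy: each gradient step on an imitation loss is followed by a block of steps toward the filtered actions. Because the actions share the parameters of one network, neither kind of step moves them exactly as intended. The main theorem of~\cite{cao} shows that, under relative bounds on these errors, the actions become feasible in the limit and approach an explicit neighborhood of the constrained optimum. Its proof follows the projection targets as they drift through a block, and feeds the accumulated drift into a perturbed recursion for projected gradient descent (PGD). We ask: \textit{can the guarantee be read off from single steps, without following the targets?}

One established approach treats the inner loop as an \emph{inexact projection}. It includes proximal-gradient analyses with absolute errors~\cite{schmidt}, projections with relative tolerances~\cite{aguiar}, and the related theory of relative gradient errors~\cite{hallak}. The proof in~\cite{cao}, to our knowledge the only earlier proof of the theorem, is of this kind. Another approach, used for methods that alternate objective and feasibility updates~\cite{nedic,chakraborty}, rests on \emph{Fej\'er monotonicity}: a feasibility update does not increase the distance to any feasible point. This property can be checked one step at a time, but the inexact safety steps of~\cite{cao} need not have it.

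We recover a stepwise argument by changing the monotone quantity. Without errors, both kinds of step preserve the segment between the demonstrations and their projection, so we use the distance to this segment. To it we add a multiple of the constraint violation, whose decrease pays for the error of each safety step. Adding a distance term to a Lipschitz function is a device familiar from exact penalization~\cite{clarke}. What makes it effective here is the choice of the segment.

The paper provides:
\begin{itemize}
    \item A short, self-contained proof of \cite[Theorem~1]{cao} with its original hypotheses and constants (Proposition~\ref{prop:segment} and Theorem~\ref{thm:main}).
    \item From the same proof, a bound for arbitrary safety schedules that needs no boundedness hypothesis (Corollary~\ref{cor:schedule}).
    \item A smaller error bound under a weaker condition on the relative errors (Proposition~\ref{prop:sharp}), with an example showing that the condition cannot be weakened further (Example~\ref{ex:plane}).
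\end{itemize}

\section{Problem Formulation}
\label{sec:problem}

We work in the setting of~\cite{cao}. A policy $\pi_\theta$, differentiable in $\theta$, is trained on fixed state--action pairs $(x_i,\bar u_i)$, $i=1,\dots,N$. The safe actions at $x_i$ form a nonempty closed convex set $\mathcal C(x_i)$, which need not contain $\bar u_i$. Stack the actions $\pi_\theta(x_i)$ into $v(\theta)$ and the demonstrations into $\bar u$, and set
\[
    \mathcal C=\prod_{i=1}^N\mathcal C(x_i),
    \qquad
    \|v\|^2=\frac1N\sum_{i=1}^N\|v_i\|_2^2 .
\]
These are written $\mathcal C_{\mathcal D}$ and $\|\cdot\|_{\mathcal D}$ in~\cite{cao}. Let $\Pi$ be the projection onto $\mathcal C$, and let $d(v)=\|v-\Pi v\|$ be the constraint violation. The imitation loss $\ell(v)=\frac12\|v-\bar u\|^2$ is minimized over $\mathcal C$ at $v^\star=\Pi\bar u$. Put $d_\star=d(\bar u)$.

The \emph{performance step} and the \emph{safety step} are
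\begin{align*}
    P_\eta(\theta)&=\theta-\eta\nabla_\theta\,\ell(v(\theta)),\\
    S_\beta(\theta)&=\theta-\beta\nabla_\theta\,\tfrac12d(v(\theta))^2,
\end{align*}
and training with refreshed targets is the iteration
\begin{equation}
    \theta_{t+1}=S_\beta^{K_t}(P_\eta(\theta_t)).
    \label{eq:iteration}
\end{equation}
Write $v_t=v(\theta_t)$, $z_t=v(P_\eta(\theta_t))$, and $e_t=\|v_t-v^\star\|$. The $t$-th \emph{safety block} thus leads from $z_t$ to $v_{t+1}$ in $K_t$ steps. Since $\nabla\ell(v)=v-\bar u$, the two assumptions of~\cite{cao} take the following form.

\begin{assumption}[Performance steps]
\label{asm:performance}
For some $\kappa\in[0,1)$, $\alpha_{\min}\in(0,1]$, step sizes $\alpha_t\in[\alpha_{\min},1]$, and nonnegative $\sigma_t\to0$,
\begin{equation}
\begin{aligned}
    z_t&=(1-\alpha_t)v_t+\alpha_t\bar u+\delta_t,\\
    \|\delta_t\|&\le\alpha_t\kappa\|v_t-\bar u\|+\sigma_t .
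\end{aligned}
\label{eq:performance}
\end{equation}
\end{assumption}

\begin{assumption}[Safety steps]
\label{asm:safety}
For some $\kappa_S\in[0,1)$ and $b_{\min}\in(0,1]$, common to all blocks, each safety step from an output $v\notin\mathcal C$ produces an output
\begin{equation}
    v^+=(1-b)v+b\,\Pi v+\xi,
    \qquad
    \|\xi\|\le b\kappa_S\,d(v),
    \label{eq:safety}
\end{equation}
where $b\in[b_{\min},1]$ may depend on the step.
\end{assumption}

If $v\in\mathcal C$, the safety gradient vanishes and~\eqref{eq:safety} holds with $\xi=0$. Hence~\eqref{eq:safety} describes every safety step.

The proof of the theorem uses three textbook facts~\cite{bauschke}, all of which are also used in~\cite{cao}. The distance to a nonempty closed convex set is convex and $1$-Lipschitz; $\Pi$ is nonexpansive; and every point of the segment from $v$ to $\Pi v$ projects to $\Pi v$.

\section{Convex Lyapunov Analysis}
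\label{sec:lyapunov}

Both~\eqref{eq:performance} and~\eqref{eq:safety} move part of the way toward a target and add an error. For any convex $1$-Lipschitz function $F$ and any $a\in[0,1]$, such a step obeys
\begin{equation}
    F\bigl((1-a)v+ay+\xi\bigr)\le(1-a)F(v)+aF(y)+\|\xi\|.
    \label{eq:step}
\end{equation}
We therefore look for one function whose value at each target is low enough to absorb the corresponding error.

\subsection{Distance to the Segment}

Let $I=[v^\star,\bar u]$ be the segment from the optimum to the demonstrations, and define
\[
    h(v)=\dist(v,I).
\]

\begin{proposition}[Segment bounds]
\label{prop:segment}
Every $v$ satisfies
\begin{align}
    h(\Pi v)\le\|\Pi v-v^\star\|&\le h(v),
    \label{eq:segment-projection}\\
    \|v-\bar u\|&\le h(v)+d_\star .
    \label{eq:segment-length}
\end{align}
\end{proposition}

\begin{proof}
Let $y$ be the point of $I$ nearest to $v$. Then $\Pi y=v^\star\in I$, so nonexpansiveness gives~\eqref{eq:segment-projection}. Also $\|y-\bar u\|\le d_\star$, which gives~\eqref{eq:segment-length}.
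\end{proof}

\subsection{Feasibility and Asymptotic Error}

\begin{theorem}[Cao and Borrelli~\cite{cao}]
\label{thm:main}
Run~\eqref{eq:iteration} with positive integers $K_t\to\infty$, under Assumptions~\ref{asm:performance} and~\ref{asm:safety}, and suppose $d(z_t)\le B<\infty$ for every $t$. Then
\[
    d(v_{t+1})\le\rho^{K_t}B\to0,
    \qquad
    \rho=1-b_{\min}(1-\kappa_S).
\]
If also $\kappa+\kappa_S<1$, then
\begin{equation}
    \limsup_{t\to\infty}e_t\le E\triangleq\frac{\kappa+\kappa_S}{1-\kappa-\kappa_S}\,d_\star,
    \label{eq:main}
\end{equation}
and hence $v_t\to v^\star$ when $d_\star=0$.
\end{theorem}

\begin{proof}
For a safety step, \eqref{eq:step} with $F=d$ gives $d(v^+)\le(1-b+b\kappa_S)d(v)\le\rho\,d(v)$. As $\rho<1$, the first claim follows.

For the second, let $c=1-\kappa_S>\kappa$ and define
\begin{equation}
    W(v)=c\,\bigl(h(v)-E\bigr)+\kappa_S\,d(v).
    \label{eq:lyapunov}
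\end{equation}
This function is convex and $1$-Lipschitz, and $W(\bar u)=\kappa_Sd_\star-cE=-\kappa(E+d_\star)$. Thus~\eqref{eq:segment-projection} and~\eqref{eq:segment-length} give, respectively,
\begin{align}
    W(\Pi v)+\kappa_S\,d(v)&\le W(v),
    \label{eq:safety-target}\\
    W(\bar u)+\kappa\|v-\bar u\|&\le\kappa\bigl(h(v)-E\bigr)\le\frac{\kappa}{c}W(v).
    \label{eq:performance-target}
\end{align}
Now take $F=W$ in~\eqref{eq:step}. By~\eqref{eq:safety-target}, no safety step increases $W$. Using~\eqref{eq:performance-target} for the performance step, we obtain
\begin{equation}
    W(v_{t+1})\le W(z_t)\le\Bigl(1-\alpha_t+\alpha_t\frac{\kappa}{c}\Bigr)W(v_t)+\sigma_t .
    \label{eq:recursion}
\end{equation}
The factor lies between $0$ and $1-\alpha_{\min}(1-\kappa/c)<1$, and $\sigma_t\to0$, so $\max\{W(v_t),0\}\to0$. Therefore $\limsup_t h(v_t)\le E$. Since $e_t\le h(v_t)+d(v_t)$ by~\eqref{eq:segment-projection}, and $d(v_t)\to0$, this proves~\eqref{eq:main}.
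\end{proof}

The proof of the theorem is now complete. The rest of the paper interprets and extends it.

\begin{remark}[Relation to safety penalties]
For $\lambda\ge0$, the point $y_\lambda=(\bar u+\lambda v^\star)/(1+\lambda)$ projects to $v^\star$, so the gradient of the convex penalized loss $\ell+\frac{\lambda}{2}d^2$ vanishes there. The segment $I$ is thus the closure of the path of quadratic-penalty minimizers. The Lyapunov function keeps the outputs near this path, and the growing safety budget selects its feasible end.
\end{remark}

\section{Connection with the Inexact-Projection Proof}
\label{sec:connection}

The proof in~\cite{cao} begins with the same contraction of the violation and ends with a scalar recursion of the same type. Between the two, it combines four estimates:
\begin{enumerate}
    \item the total drift of the targets in a block, found by summing products of contraction factors \cite[Proposition~3]{cao};
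    \item the resulting distance from $v_{t+1}$ to the exact projection $\Pi z_t$ \cite[(39)]{cao};
    \item the violation $d(z_t)$, in terms of $e_t$ and the residual left by the preceding block \cite[(40)]{cao};
    \item the one-step error of PGD with an inexact projection \cite[Proposition~2]{cao}.
\end{enumerate}
Our proof derives none of these. They are replaced by the pointwise inequalities~\eqref{eq:safety-target} and~\eqref{eq:performance-target}, which involve no iterates, step sizes, or blocks. Two of our ingredients do appear in~\cite{cao}: the third estimate applies~\eqref{eq:step} with $F=d$, and the fourth uses the fact that $I$ projects to $v^\star$.

The recursion in~\cite{cao} has a remainder that depends on $B$ and on the lengths of two consecutive blocks. The remainder in~\eqref{eq:recursion} is $\sigma_t$ alone, which has the following consequence.

\begin{corollary}[Arbitrary safety schedules]
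\label{cor:schedule}
Suppose only that Assumptions~\ref{asm:performance} and~\ref{asm:safety} hold with $\kappa+\kappa_S<1$. For any integers $K_t\ge0$, the sequence $d(z_t)$ is bounded. If $K_t\ge K$ for all large $t$, then
\[
    \limsup_{t\to\infty}e_t\le E+\rho^K(E+d_\star).
\]
When $d_\star=0$, every schedule therefore gives $v_t\to v^\star$.
\end{corollary}

\begin{proof}
The derivation of~\eqref{eq:recursion} used neither $B$ nor the schedule. It shows that $W(v_t)$ and $W(z_t)$ have nonpositive upper limits, so $h(v_t)$ and $h(z_t)$ have upper limits at most $E$. Since $d\le d_\star$ on $I$, we have $d(z_t)\le h(z_t)+d_\star$. Finally, $e_{t+1}\le h(v_{t+1})+\rho^{K_t}d(z_t)$.
\end{proof}

\section{Application to Larger Relative Errors}
\label{sec:larger}

The weight $c=1-\kappa_S$ was chosen to make $W$ $1$-Lipschitz. A larger weight is possible if we enforce this property by passing to the Pasch--Hausdorff envelope~\cite[Ch.~12]{bauschke}.

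\subsection{Improved Bound}

We need one more standard fact, the firm nonexpansiveness of the projection~\cite[Ch.~4]{bauschke}: with $r(v)=v-\Pi v$,
\begin{equation}
    \|\Pi v-\Pi y\|^2+\|r(v)-r(y)\|^2\le\|v-y\|^2 .
    \label{eq:firm}
\end{equation}

\begin{proposition}[Quadratic error condition]
\label{prop:sharp}
Theorem~\ref{thm:main} and Corollary~\ref{cor:schedule} remain true when $\kappa+\kappa_S<1$ is relaxed to $\kappa^2+\kappa_S^2<1$ and $E$ is redefined as
\begin{equation}
    E=\frac{\kappa+\kappa_S}{\sqrt{1-\kappa_S^2}-\kappa}\,d_\star .
    \label{eq:improved}
\end{equation}
\end{proposition}

\begin{proof}
Define $W$ by~\eqref{eq:lyapunov} with this $E$ and with $c=\sqrt{1-\kappa_S^2}>\kappa$. Again $W(\bar u)=-\kappa(E+d_\star)$. As $W$ is convex and bounded below, its envelope
\[
    V(v)=\inf_y\bigl\{W(y)+\|v-y\|\bigr\}
\]
is finite, convex, and $1$-Lipschitz. Moreover,
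\[
    c\,(h-E)\le V\le W,
\]
because $c\,(h-E)$ is a $1$-Lipschitz minorant of $W$. These two bounds give~\eqref{eq:performance-target} for $V$.

For any $v$ and $y$, use~\eqref{eq:segment-projection} and the triangle inequality, followed by Cauchy--Schwarz and~\eqref{eq:firm}, to get
\begin{align*}
    &V(\Pi v)+\kappa_S\,d(v)\\
    &\quad\le c\,\bigl(\|\Pi v-v^\star\|-E\bigr)+\kappa_S\|r(v)\|\\
    &\quad\le W(y)+c\,\|\Pi v-\Pi y\|+\kappa_S\|r(v)-r(y)\|\\
    &\quad\le W(y)+\|v-y\|.
\end{align*}
The infimum over $y$ gives~\eqref{eq:safety-target} for $V$. Hence $V$ satisfies~\eqref{eq:recursion}. Since $V\ge c\,(h-E)$, both earlier proofs conclude as before.
\end{proof}

\subsection{Exactness of the Threshold}

In the next example, the errors of both kinds of step push the output in the same direction along the boundary of the safe set.

\begin{example}[A half-plane constraint]
\label{ex:plane}
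Let $N=1$, $\mathcal C=\mathbb R\times(-\infty,0]$, and $\bar u=(0,d_\star)$, so that $v^\star=0$. Write $s=\kappa_S\in(0,1)$, $c=\sqrt{1-s^2}$, and $n=(c,s)$. Choose $L\ge0$ with $L+d_\star>0$, and suppose that $L=0$ or $\kappa\ge c$. Set
\[
    z=\bar u+Lc\,n,
    \qquad
    w=(L+sd_\star/c,\;0).
\]
Then $z-w=m\,(-s/c,1)$, where $m=d_\star+Lcs>0$. The points $v^{(k)}=w+s^{2k}(z-w)$ satisfy $d(v^{(k)})=s^{2k}m$ and
\[
    v^{(k+1)}=\Pi v^{(k)}+s\,d(v^{(k)})\,n,
\]
which is~\eqref{eq:safety} with $b=1$. Given positive integers $K_t\to\infty$, put $v_0=w$, $z_t=z$, and $v_{t+1}=v^{(K_t)}$, so that $v_t\to w$. Because
\[
    \|z-\bar u\|=Lc\le\kappa L\le\kappa\|w-\bar u\|,
\]
Assumption~\ref{asm:performance} holds with $\alpha_t=1$ and $\sigma_t=\|v_t-w\|$. We may take $B=m$, and $e_t\to L+sd_\star/c$.

These outputs are generated by~\eqref{eq:iteration} for a suitable policy with one parameter. List them, including the intermediate ones, as $y_0,y_1,\dots$ in the order visited. Let $g_j=y_j-\bar u$ if the step from $y_j$ is a performance step, and $g_j=r(y_j)$ otherwise. Each $g_j$ is nonzero, since its first coordinate is positive in the former case and its second in the latter. Hermite interpolation gives a $C^1$ curve $v:\mathbb R\to\mathbb R^2$ with $v(j)=y_j$ and $v'(j)=-g_j/\|g_j\|^2$. With $\eta=\beta=1$ and $\theta_0=0$, step $j$ then moves the parameter from $j$ to $j+1$.
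\end{example}

If $\kappa^2+\kappa_S^2\ge1$, then $\kappa_S>0$ and $\kappa\ge c$. Taking $d_\star=0$ and $L=1$ gives $e_t\to1$, so the assumptions imply no bound proportional to $d_\star$ in this range. If $\kappa=0$, taking $L=0$ attains~\eqref{eq:improved}. We do not claim that the constant in~\eqref{eq:improved} is optimal when $\kappa>0$.

\section{Conclusion}
\label{sec:conclusion}

Measuring the distance to the segment between the demonstrations and the constrained optimum reduces the analysis of refreshed interleaving to one convexity inequality, applied a step at a time. This proves the theorem of~\cite{cao} in full, separates stability from the safety schedule, and leads to the exact threshold $\kappa^2+\kappa_S^2<1$. Like the original proof, the argument relies on convex safe sets and a quadratic imitation loss, and it says nothing about states outside the training set. We leave open the best asymptotic constant when both relative errors are positive.

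\end{document}
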